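# On Learning Regression-Based Stopping Times from Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted optimal stopping problems with payoffs in $[-1,1]$ in which the greedy policy for the least-squares projection of the continuation value function is optimal at every state. Assuming polynomial hardness of learning with errors, we show that every polynomial-time algorithm that sees the process only through sample trajectories loses almost $1/e$ on some such problem, whatever efficiently computable stopping rule it returns. The constant is sharp, since a rule that ignores both the data and the basis functions never loses more. Under the same assumption, no such algorithm can compete with the projection instance by instance, or compute it to arbitrary inverse-polynomial accuracy. The lower bound on loss disappears if simulations may be branched from visited states.

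## 1 Introduction

Regression methods for optimal stopping [10, 14] use sample trajectories to approximate the continuation value function $Q^*$ by a linear combination $\Phi r$ of basis functions. They stop once the payoff reaches this approximation. Van Roy [15] proposed judging such methods against the projection $\Pi Q^*$, which minimizes squared error under an invariant measure $\pi$. For the stopping time $\tilde\tau$ produced by approximate value iteration, he proved that

$$\|J^*-J^{\tilde\tau}\|_\pi\le \frac{2.17}{1-\alpha}\,\|Q^*-\Pi Q^*\|_\pi. \tag{1.1}$$

Here $\alpha$ is the discount factor and $J^*-J^{\tilde\tau}$ is the loss in expected payoff. The greedy policy for $\Pi Q^*$ satisfies the same bound with constant 1.

This compares two upper bounds. The projection can make perfect decisions while fitting $Q^*$ poorly, and then (1.1) says little. One would prefer an efficient algorithm whose loss is comparable to the *actual* loss of the projection. At the least, it should perform well whenever the greedy policy for $\Pi Q^*$ is optimal at every state. We call such instances *projection-optimal*.

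The intractability arguments in [15] leave room for such an algorithm. The NP-hardness theorem there concerns explicitly listed chains, for which $\Pi Q^*$ is easy to compute. The argument against computing $\Pi Q^*$ in large problems is informal, and it uses a basis function supported on a single state, whose probability may be negligible.

Our main result is that no efficient algorithm driven by trajectories gains anything in the worst case from projection-optimality. Under the standard learning with errors (LWE) assumption, for each rational $v\in(0,1)$ there are projection-optimal instances with payoffs in $[-1,1]$ on which, up to vanishing terms,

$$\text{the projection earns at least } v+v\ln(1/v),\qquad\text{the algorithm earns at most } v.$$

The algorithm may return any efficiently computable rule, including a randomized or history-dependent one. A random threshold on the discounted payoff matches this bound for every $v$. The best worst-case loss attainable by efficient trajectory algorithms on these instances is therefore exactly $1/e$.

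We deduce that (1.1) has no instance-by-instance version for any such algorithm, and that minimizing squared error from trajectories is intractable. The restriction to trajectories is necessary: given a simulator that can branch from visited states, we find near-optimal weights for projection-optimal instances in polynomial time.

The closest earlier lower bound is that of Diakonikolas, Kane, Manurangsi and Ren [3] for learning halfspaces with Massart noise. That problem can be read as a single stopping decision with an optimal linear rule. Their theorem then gives a small constant loss, assuming *subexponential* hardness of LWE. We need only polynomial hardness, obtain the optimal constant, and make the optimal weights the least-squares weights. We take from [3] the idea of converting LWE samples into distributions with gaps in a hidden direction, and from [3, 9] the use of monomials as features. Our argument depends on having many periods: the option to wait reduces the optimal stopping region to a single hidden hyperplane.

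The curve $v+v\ln(1/v)$ comes from the prophet inequality of Hill and Kertz [8], where the larger value belongs to a player who knows the future. Here it is earned by a linear stopping rule that is statistically easy to learn. Foresight also arises as an obstacle to certifying optimality from trajectories [17]. Computational advantages of resetting a simulator are known for exploration in controlled processes [6, 13], whereas stopping problems require no exploration.

## 2 Preliminaries

This section fixes the class of problems, the class of algorithms, and the hardness assumption.

### 2.1 Problem Formulation

An instance consists of a finite irreducible Markov chain $x_0,x_1,\ldots$ with transition matrix $P$ and initial distribution $\nu$, a payoff function $g$ with $|g|\le1$, a discount factor $\alpha\in(0,1)$, and basis functions $\phi_1,\ldots,\phi_K$. We write $H=1/(1-\alpha)$ and $\Phi r=\sum_j r_j\phi_j$.

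States are named by binary strings. The values of $g$ and the $\phi_j$ are multiples of $1/N$ in $[-N,N]$, for an integer $N$. The *size* of an instance is $K+H+\log N$ plus the length of a state's name. The number of states may be exponential in the size.

For a stopping time $\tau$, let $J^\tau(x)=E[\alpha^\tau g(x_\tau)\mid x_0=x]$, with payoff zero if $\tau=\infty$. Let $J^*=\sup_\tau J^\tau$, $Q^\tau=\alpha PJ^\tau$ and $Q^*=\alpha PJ^*$. Then

$$J^*=\max(g,Q^*),\qquad 0\le Q^*\le J^*\le 1.$$

We write $\nu J$ for the mean of $J$ under $\nu$, and set $V^*=\nu J^*$.

Weights $r$ define the greedy stopping time $\tau_r=\inf\{t\mid g(x_t)\ge(\Phi r)(x_t)\}$. Let $\pi$ be the invariant distribution, and let $\Pi Q^*=\Phi\hat r$ be the projection of $Q^*$ onto the span of the basis functions in $L_2(\pi)$. The instance is *projection-optimal* if $J^{\tau_{\hat r}}=J^*$.

### 2.2 Trajectory Algorithms

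A *trajectory algorithm* is given $\alpha$, $K$ and $N$. It may request independent trajectories of any length, started from $\nu$. It sees the name, payoff and basis function values of each visited state. It returns a possibly randomized rule that decides, from the same observations of a fresh trajectory $x_0,\ldots,x_t$, whether to stop at time $t$.

The algorithm is *efficient* if it runs in time polynomial in the size and its rule runs in time polynomial in the size and $t$. It *earns* the expected discounted payoff of its rule, averaged over all randomness. Its *loss* is $V^*$ minus what it earns. The methods of [10, 14] are trajectory algorithms. Methods that use nested simulation or a formula for $P$ are not.

With unlimited computation, polynomially many trajectories suffice to compete with the best weights (compare [4]). Indeed, on $m$ trajectories of $T$ periods, the payoffs of $\tau_r$ are determined by $mT$ linear inequalities in $r$. They form at most $(mT+1)^K$ patterns, so standard uniform convergence applies. The obstacle studied here is thus computational.

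### 2.3 The Hardness Assumption

Let $n$ be large and let $q$ be the least prime with $q\ge n^7$. Identify $\mathbb Z_q$ with the integers in $(-q/2,q/2)$. Let $\chi$ be the law of a centered normal variable of variance $n$, rounded to the nearest integer and conditioned to lie in $[-n,n]$.

Draw a secret $s\sim\chi^n$. An *LWE sample* is a pair $(a,b)$, where $a$ is uniform on $\mathbb Z_q^n$ and $b=\langle a,s\rangle+\xi \bmod q$ for an independent $\xi\sim\chi$.

**Assumption 1** *For every randomized algorithm running in time polynomial in $n$, the probability of accepting independent LWE samples with a common random secret differs by $o(1)$ from the probability of accepting independent uniform elements of $\mathbb Z_q^n\times\mathbb Z_q$.*

This is decisional LWE with a polynomial modulus, which Regev [12] bases on the quantum hardness of approximating worst-case lattice problems within polynomial factors. Drawing the secret from the noise distribution is the normal form of [1]. The truncation to $[-n,n]$ changes each draw by an exponentially small amount.

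Throughout, asymptotic notation refers to $n\to\infty$, and $n$ is taken sufficiently large.

## 3 A Lower Bound

**Theorem 1** *Suppose Assumption 1 holds, and fix a rational $v\in(0,1)$. There are sets $\mathcal I_n$ of projection-optimal instances, of size polynomial in $n$, such that:*

*(a) every member of $\mathcal I_n$ has $V^*\ge v+v\ln(1/v)-o(1)$;*

*(b) every efficient trajectory algorithm earns at most $v+o(1)$ on some member of $\mathcal I_n$.*

In our instances the payoff follows a slow fair random walk, and each state carries a signal. To an efficient observer the signals look like independent noise. In fact, they avoid a secret hyperplane until the walk is near its overall maximum. We arrange that stopping is optimal exactly when a signal lands on this hyperplane. We then add idle states that force the least-squares weights to describe the hyperplane. No attempt is made to optimize the polynomial exponents.

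### 3.1 Signals

Fix an integer vector $s\in[-n,n]^n$. Let $\gamma$ be the law of a sum of $n$ independent uniform variables on $\{-W,\ldots,W\}$, where $W=\lfloor q/(8n^3)\rfloor$. Every $y$ in the support of $\gamma^n$ satisfies $|\langle y,s\rangle|\le q/8$.

A *signal* is a pair $\sigma=(y,z)$ with $y$ in this support and $z\in\mathbb Z_q$. Under the reference law $\mu$, we have $y\sim\gamma^n$, and $z$ is independent and uniform. Define the integer-valued function and the set

$$u(\sigma)=z-\langle y,s\rangle,\qquad Z=\{\sigma\mid u(\sigma)=0\}.$$

Since $|u|<q$, we have $u=0$ exactly when $u\equiv0 \pmod q$. Hence $\mu(Z)=1/q$, and conditioning $\mu$ on $Z$ leaves the law of $y$ unchanged.

Our first lemma supplies a law that avoids $Z$ but looks like $\mu$.

**Lemma 1** *There is a law $\mu_s$ whose density $f$ with respect to $\mu$ vanishes on $Z$ and lies in $[1/2,2]$ off $Z$. Moreover, one polynomial-time randomized map, not depending on $s$, sends an LWE sample to a signal with law $\mu_s$ and a uniform sample to a signal with law $\mu$. In both cases the total variation error is $2^{-\Omega(n)}$.*

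**Proof:** Let $G$ be the set of $m\in\mathbb Z_q$ such that $|km \bmod q|\ge 8n^3$ for all integers $0<k<8n^3$. Each $k$ excludes fewer than $16n^3$ residues. So $G$ omits at most $128n^6=o(q)$ residues, among them zero.

For nonzero $k\in\mathbb Z_q$, the Fourier coefficient of $\gamma$ satisfies

$$|\hat\gamma(k)|\le\left(\frac{q}{2(2W+1)|k|}\right)^n\le\left(\frac{4n^3}{|k|}\right)^n.$$

If $m\in G$, one of $|k|$ and $|km \bmod q|$ is at least $8n^3$, and so $|\hat\gamma(k)\hat\gamma(km)|\le2^{-n}$. By Fourier inversion in each coordinate, for independent $y,y'\sim\gamma^n$, the vector $my+y'\bmod q$ is within $nq2^{-n}$ of uniform in total variation.

Draw independently $y,y'\sim\gamma^n$, $\xi\sim\chi$, $m$ uniform on $G$, and $\zeta$ uniform on the integers in $[q/4,3q/4]$. Put

$$\eta=\langle y',s\rangle+\xi+\zeta,\qquad z=\langle y,s\rangle+m^{-1}\eta \bmod q,$$

and let $\mu_s$ be the law of $(y,z)$. Because $y$ is independent of $(m,\eta)$,

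$$f(\sigma)=q\Pr\big(m^{-1}\eta\equiv u(\sigma)\big).$$

Since $0<\eta<q$, this is zero on $Z$. For $j\not\equiv0$,

$$\Pr(m^{-1}\eta\equiv j)=\Pr(j^{-1}\eta\in G)/|G|.$$

No value of $\eta$ has probability above $3/q$, so the numerator is $1-o(1)$ uniformly in $j$. Thus $f=1+o(1)$ off $Z$.

The map acts on a sample $(a,b)$ as follows. It draws $m$ and $\zeta$, draws $(y,y')$ from their conditional law given $my+y'\equiv a$, and outputs $(y,\,m^{-1}(b+\zeta)\bmod q)$. The conditional draw is made coordinate by coordinate from tables of polynomial size.

If $a$ had exactly the law of $my+y'$, the output would have law $\mu_s$ when $b\equiv\langle a,s\rangle+\xi$, and law $\mu$ when $b$ is uniform. Taking $a$ uniform instead changes the output law by at most $nq2^{-n}$. ■

Let $h_1,\ldots,h_K$ be the $K=\binom{n+2}{2}$ monomials of degree two in the coordinates of $\sigma$. Write $u^2=\sum_jc_jh_j$, and note that $|h_j|\le q^2$. The next lemma expresses the coefficients $c_j$ as averages over $Z$.

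**Lemma 2** *There are efficiently computable functions $\psi_1,\ldots,\psi_K$, not depending on $s$, such that*

$$|\psi_j|\le1,\qquad \int\psi_j\,d\mu=0,\qquad \int_Z\psi_j\,d\mu=q^{-5}c_j.$$

**Proof:** Under $\mu$, let $\kappa_1=E[y_1^2]$, $\kappa_2=\operatorname{Var}(y_1^2)$ and $\kappa_3=\Pr(|z|\le q/8)$. Then $\kappa_1,\kappa_2\ge1$ and $\kappa_3<1/2$. Define $\psi_j$ by the following table.

| $h_j$ | $c_j$ | $q^4\psi_j$ |
|---|---|---|
| $y_iy_l$, $i<l$ | $2s_is_l$ | $y_iy_lz^2/\kappa_1^2$ |
| $y_i^2$ | $s_i^2$ | $(y_i^2-\kappa_1)z^2/\kappa_2$ |
| $y_iz$ | $-2s_i$ | $-2y_iz/\kappa_1$ |
| $z^2$ | $1$ | $(\mathbf 1(\lvert z\rvert\le q/8)-\kappa_3)/(1-\kappa_3)$ |

Each entry in the last column is at most $q^4$ in absolute value and has mean zero under $\mu$. Conditional on $Z$, the $y_i$ are independent and centered, and $z=\langle y,s\rangle$. Substituting this expression shows that each entry has conditional mean $c_j$. Finally, $\mu(Z)=1/q$. ■

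### 3.2 The Stopping Problem

Set

$$M=q^4,\qquad \lambda=q^{-2},\qquad H=q^{60},\qquad \delta=q^{-67}.$$

The chain alternates between *episodes*, which are long or short, and *idle periods*. Every state in an episode carries a signal.

**Long episodes.** A walk $k_t$ on $\{0,\ldots,M\}$ starts at $\lceil vq\rceil q^3$. In each period it moves up or down by one, with probability $\lambda/2$ each, until it reaches $0$ or $M$. Let $\ell$ be the largest multiple of $q^3$ that it ever visits. The walk is *rising* before its first visit to $\ell$ and *falling* from that visit on. This is a coarse version of the decomposition of a path at its maximum [16].

A *position* $\omega$ records $\ell$, the phase, and the current level $k$. It is *final* if $k=0$, if $k=M$, or if $k=\ell+q^3-q^2$. We call the last case an *early ending*. The episode ends at its first final position. From now on, the words rising and falling refer only to positions that are not final.

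Conditioning on $\ell$ is a Doob transform by the harmonic function $k$ in the rising phase and by $\ell+q^3-k$ in the falling phase. Positions therefore form a Markov chain, with holding probability $1-\lambda$ and up and down probabilities

$$p_\pm=\frac\lambda2\left(1\pm\frac1k\right)\ \text{(rising)},\qquad p_\pm=\frac\lambda2\left(1\mp\frac1{\ell+q^3-k}\right)\ \text{(falling)}.$$

At a falling position,

$$0<p_--p_+\le\lambda q^{-2}. \tag{3.1}$$

The second harmonic function equals $q^3$ when the falling phase begins and $q^2$ at an early ending. So an early ending has probability at most $1/q$.

A state is a pair $(\omega,\sigma)$, whose signal is drawn afresh as follows.

- At a rising position, $\sigma\sim\mu_s$, independently of the next move.
- At a falling position, $\sigma\sim\mu_s$ if the walk moves up in the coming period, and $\sigma\sim\mu$ otherwise.
- At a final position, $\sigma=0$.

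These pairs form a Markov chain. At a falling position, the signal has density $D=1-p_++p_+f$ with respect to $\mu$. Given the signal, the probabilities of moving up, moving down and staying are

$$p_+f/D,\qquad p_-/D,\qquad (1-\lambda)/D. \tag{3.2}$$

The payoff is $k/M$ if $k>0$, and $-1$ if $k=0$. The initial distribution $\nu$ is the law of the first state of a long episode.

**Short episodes.** A short episode begins at a *choice state* with some signal $\sigma$ and payoff $1/4$. It then moves to a final state with signal $0$. The payoff there is $1$ with probability $f(\sigma)/(1+f(\sigma))$, and $-1$ otherwise.

**Idle periods.** Every final state is followed by a freshly drawn idle state $(j,d,\sigma)$. Here $j$ is uniform on $\{1,\ldots,K\}$, the signal $\sigma$ is drawn independently from $(\mu+\mu_s)/2$, and $d\in\{-1,1\}$ has conditional mean $\psi_j(\sigma)$. The payoff is $-1$.

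In each period the chain stays at this state with probability $1-\delta$. Otherwise, with equal probabilities, it starts a long episode or moves to the choice state with signal $\sigma$. The expected discount over an idle period is

$$\theta=\frac{\alpha\delta}{1-\alpha(1-\delta)}\in[q^{-7}/2,\;q^{-7}].$$

**Basis functions.** At an episode state with signal $\sigma$, let $\phi_j=q^{14}h_j(\sigma)$ for every $j$. At the idle state $(j,d,\sigma)$, let $\phi_j=d$ and let the other basis functions vanish. We may take $N=4q^{16}$.

We retain only states that occur with positive probability, which makes the chain irreducible. An episode has expected length at most $M^2/\lambda=q^{10}$, and an idle period has expected length $q^{67}$. Hence

$$\pi(\text{episode states})\le q^{-57}\,\pi(\text{idle states}). \tag{3.3}$$

All idle states have the same holding probability. So $\pi$ conditioned on being idle is the law of a freshly drawn idle state.

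**Names.** Encode the states above by binary strings of a common polynomial length. In each period, replace each bit $B$ of the current string by Regev's encryption $(a,\,b+B(q-1)/2)$, using a fresh LWE sample $(a,b)$. The name of the state consists of these ciphertexts together with its payoff and basis function values.

Since $|\xi|\le n$, for fixed $s$ a name determines the underlying state. The names therefore form a finite irreducible Markov chain with the same value functions and least-squares weights. This fully observed chain is our instance. We analyze it through the underlying states.

### 3.3 The Optimal Policy

**Lemma 3** *We have $g>Q^*$ at episode states with $u(\sigma)=0$ and $g>0$. At all other states, $g<Q^*$.*

**Proof:** At states with payoff $-1$ the claim follows from $Q^*\ge0$. At idle states $J^*\le\theta$. Let $J_0\in[0,\theta]$ be the mean of $J^*$ at a freshly drawn idle state. At a final state, $Q^*=\alpha J_0<1/M$, which settles the final states with positive payoff.

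At a choice state,

$$Q^*=\frac{\alpha(f+\alpha J_0)}{1+f}. \tag{3.4}$$

This is below $1/4$ on $Z$ and at least $\alpha/3>1/4$ off $Z$.

At a rising position the signal is never in $Z$. Waiting one period gives $Q^*\ge\alpha(k+\lambda/k)/M>k/M$, because $\alpha\lambda H>M^2$.

It remains to treat falling positions. For a falling or final position $\omega$ at level $k$, define

$$w(\omega)=M\,E[J^*(\omega,\sigma)\mid\omega]-k\ \ge0.$$

At final positions, $w\le M\theta\le q^{-3}$. Fix a falling position. Write $w$ for its value and $w_\pm$ for the values at its two neighbors. By (3.2), the function $R=MD(Q^*-g)$ of the signal satisfies

$$R=\alpha\big[p_+f(1+w_+)-p_-(1-w_-)+(1-\lambda)w\big]-\frac{kD}{H},\qquad w=\int R^+d\mu. \tag{3.5}$$

We must show that $R<0$ on $Z$ and $R>0$ off $Z$.

Let $w_0=\lambda/(2-\lambda)$, which lies in $(q^{-3},1)$. We have $(1-p_+)w_0=\lambda/2+(\lambda/2-p_+)w_0$. Since $p_+<\lambda/2$ and $p_++p_-=\lambda$, it follows that

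$$p_+<(1-p_+)w_0<p_-. \tag{3.6}$$

Let $\bar w$ be the maximum of $w$ over falling and final positions, and suppose that $\bar w>w_0$. The maximum is then attained at a falling position. There, (3.5) and (3.6) give

$$R^+\le p_+f(1+\bar w)+(1-p_+)(\bar w-w_0).$$

Integrating yields $\bar w\le\bar w+p_+-(1-p_+)w_0<\bar w$, a contradiction. Therefore $\bar w\le w_0$. On $Z$, where $f=0$, we obtain

$$R\le\alpha\big[(1-p_+)w_0-p_-\big]<0.$$

For the other direction, the bracket in (3.5) is at most 1, $kD\le2M$, and $w_\pm\ge0$. Hence

$$R\ge p_+f-p_-+(1-\lambda)w-3M/H. \tag{3.7}$$

The complement of $Z$ has $\mu$-measure $1-1/q$, and $f$ integrates to 1 over it. Integrating (3.7) over this set gives

$$w\ge p_+-(1-1/q)p_-+(1-1/q)(1-\lambda)w-3M/H.$$

By (3.1),

$$\left(\frac1q+\lambda\right)w\ \ge\ \frac{\lambda}{2q}-\frac{\lambda}{q^2}-\frac{3M}{H},$$

and so $w\ge\frac\lambda2(1-O(1/q))$. Substituting this into (3.7), and using (3.1) again, gives

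$$R\ge\frac\lambda2\big(f-O(1/q)\big).$$

This is positive off $Z$, where $f\ge1/2$. ■

### 3.4 The Projection

Call the secret $s$ *typical* if $|\int\psi_j\,d\mu_s|\le q^{-23}$ for all $j$. Let $\mathcal I_n$ be the set of instances with typical secrets.

**Lemma 4** *If $s$ is typical and $\|r-\hat r\|_\infty\le q^{-23}$, then $\tau_r$ is optimal from every state. In particular, every member of $\mathcal I_n$ is projection-optimal.*

**Proof:** By Lemma 3 and (3.4), at an idle state

$$Q^*(j,d,\sigma)=\frac\theta2\left[V^*+\frac{\alpha(f+\alpha J_0)}{1+f}+\Big(\frac14-\alpha^2J_0\Big)\mathbf 1_Z\right].$$

Let $\beta_j$ be the mean of $d\cdot Q^*$ at a freshly drawn idle state with index $j$. Its signal has density $(1+f)/2$, so Lemma 2 gives

$$\beta_j=\frac\theta4\left[(V^*+\alpha)\int\psi_j\,d\mu_s+\Big(\frac14-\alpha^2J_0\Big)q^{-5}c_j\right]=\rho c_j+O(q^{-23}).$$

Here $\rho=\frac\theta4(\frac14-\alpha^2J_0)q^{-5}\ge q^{-13}$. Also $|\beta_j|\le\theta$, since $Q^*\le\theta$ at idle states.

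Multiply the normal equations for $\hat r$ by $K/\pi(\text{idle states})$. The idle states contribute the identity matrix on the left and $\beta$ on the right. The equations thus read

$$(I+\Delta)\hat r=\beta+\beta',$$

where $\Delta$ and $\beta'$ come from episode states. From (3.3) and $|\phi_j|\le q^{16}$, we get $|\Delta_{jl}|\le Kq^{-25}$ and $|\beta'_j|\le Kq^{-41}$. Since $K\le q$, the absolute row sums of $\Delta$ are at most $q^{-23}$. Therefore $\hat r_j=\beta_j+O(q^{-23})$, and the same estimate holds for $r_j$.

At idle states $|\Phi r|<1$, so $\tau_r$ continues. At an episode state,

$$\Phi r=q^{14}\rho\,u(\sigma)^2+O(Kq^{16}q^{-23})=q^{14}\rho\,u(\sigma)^2+O(q^{-6}).$$

If $u(\sigma)\ne0$, this exceeds 1 and $\tau_r$ continues. If $u(\sigma)=0$, its absolute value is below $1/M$, and $\tau_r$ stops exactly when $g>0$. By Lemma 3, all these decisions are optimal. ■

### 3.5 The Reduction

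**Proof of Theorem 1:** We first show that $s$ is typical with probability $1-o(1)$. Consider the test that produces $q^{47}$ signals using Lemma 1 and accepts if some $\psi_j$ has empirical mean above $q^{-23}/2$ in absolute value. By Hoeffding's inequality, it accepts uniform samples with probability $o(1)$. It accepts LWE samples with any atypical secret with probability $1-o(1)$. Assumption 1 gives the claim.

For (a), the level $\ell$ is determined by the state, so the first visit to $\ell$ is a stopping time. Discounting until that visit costs at most $q^{10}/H$ in expectation. By the gambler's ruin formula,

$$V^*\ge\frac{E[\ell]}M-o(1)=\frac1q\sum_{j=1}^q\min\Big(1,\frac{\lceil vq\rceil}{j}\Big)-o(1)=v+v\ln\frac1v-o(1).$$

For (b), observe that trajectories can be generated from LWE samples without knowing $s$ or $f$.

- In a long episode, draw $\ell$ from its explicit law. At each position, draw the next move first and then the appropriate signal.
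- On entering an idle period, toss a fair coin. Draw $\sigma$ from $\mu_s$ on heads and from $\mu$ on tails, and then draw $j$ and $d$. If a short episode follows, give it final payoff $1$ exactly on heads. By Bayes' rule, this has conditional probability $f/(1+f)$, as required.
- Obtain each $\mu_s$-signal through Lemma 1, and each ciphertext from a fresh sample.

Over polynomially many periods, the total variation error of this simulation is $o(1)$.

Given an efficient trajectory algorithm, form the following test. Run the algorithm on simulated trajectories, enforcing its polynomial time bounds and those of its rule. Apply the rule to a fresh simulated trajectory for $nH$ periods. Let $X\in[-1,1]$ be the discounted payoff, with $X=0$ if the rule has not stopped or a time bound is exceeded. Accept with probability $(1+X)/2$.

With LWE samples, $E[X]$ is within $o(1)$ of what the algorithm earns, averaged over $s$.

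With uniform samples, up to total variation $o(1)$, the signals at nonfinal positions are independent draws from $\mu$ and all ciphertexts are uniform. Both are independent of the walk. Couple the first episode of the fresh trajectory with an ideal episode in which the same fair walk runs until its absorption time $T$, accompanied by this independent noise. The two sequences of observations agree unless there is an early ending.

In the ideal episode, $k_t$ is a bounded martingale with respect to the observations, the training data and the rule's coins. So if $\tau$ is the time at which the rule stops there,

$$E[k_{\tau\wedge T}/M]=\lceil vq\rceil/q.$$

Early endings contribute at most $1/q$ to $E[X]$. Any positive payoff after the first episode follows an idle period, so such payoffs contribute at most $\theta$. Thus

$$E[X]\le\lceil vq\rceil/q+1/q+\theta+o(1)=v+o(1).$$

By Assumption 1, the same bound holds with LWE samples. Payoffs are bounded and atypical secrets have probability $o(1)$, so the algorithm earns at most $v+o(1)$ for some typical secret. Lemma 4 shows that the instances are projection-optimal. ■

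## 4 Competing with the Projection

We now return to the objectives of [15]. Part (a) below restates the lower bound in the norm used in (1.1). Part (b) shows that minimizing approximation error from trajectories is intractable.

**Corollary 1** *Suppose Assumption 1 holds.*

*(a) For every efficient trajectory algorithm that returns weights $r$, there is an instance with*

$$\|J^*-J^{\tau_{\hat r}}\|_\pi=0\qquad\text{and}\qquad E\|J^*-J^{\tau_r}\|_\pi\ge\tfrac16\|J^*\|_\pi>0.$$

*(b) No trajectory algorithm running in time polynomial in the size and $1/\epsilon$ returns, with probability at least $2/3$ on every projection-optimal instance, weights satisfying*

$$\|Q^*-\Phi r\|_\pi\le\|Q^*-\Pi Q^*\|_\pi+\epsilon.$$

**Proof:** Apply Theorem 1 with $v=1/3$.

For (a), let $L=\nu(J^*-J^{\tau_r})\in[0,2]$. On some member of $\mathcal I_n$, we have $E[L]\ge\frac13\ln3-o(1)$. If $\tau_r$ stops at an idle state, it loses at least 1 there. Otherwise it waits out the idle period and loses at least $\theta L/2$. By (3.3),

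$$\|J^*-J^{\tau_r}\|_\pi\ge(1-o(1))\,\theta L/2,\qquad \|J^*\|_\pi\le\theta+q^{-57/2}=(1+o(1))\,\theta.$$

The claim follows because $\ln3>1$.

For (b), take $\epsilon=q^{-47}$. On success, the Pythagorean theorem gives $\|\Phi(r-\hat r)\|_\pi^2\le3\epsilon$. The idle states alone contribute at least $\|r-\hat r\|_2^2/(2K)$ to the left side. Since $6K\le q$, we get $\|r-\hat r\|_\infty\le q^{-23}$, and $\tau_r$ is optimal by Lemma 4.

The rule that follows $\tau_r$ but never accepts a negative payoff would then earn at least $\frac23\cdot\frac{1+\ln3}{3}-o(1)>0.46$ on every member of $\mathcal I_n$. This contradicts Theorem 1. ■

Thus, under Assumption 1, no efficient trajectory algorithm satisfies a version of (1.1) whose right side vanishes on projection-optimal instances. This excludes every multiple of the loss of the projection, or of the loss of the best weights, however the multiplier depends on the instance.

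## 5 Sharpness

We show that the constants in Theorem 1 cannot be improved and that its restriction to trajectories cannot be removed. Neither result uses Assumption 1.

### 5.1 The Constant

The matching upper bound is an algorithmic form of the Hill–Kertz inequality [8]. It uses the random threshold familiar from minimax-regret pricing [2].

**Proposition 1** *Fix $v\in(0,1)$. Draw $C$ with density $1/(c\ln(1/v))$ on $[v,1]$, and stop when $\alpha^tg(x_t)>C$ for the first time. On every instance, this rule earns at least $(V^*-v)/\ln(1/v)$.*

**Proof:** Let $Y=\sup_t\alpha^tg(x_t)\in[0,1]$, so that $E[Y]\ge V^*$. The rule receives at least $C\,\mathbf 1(C<Y)$, whose mean is $E[(Y-v)^+]/\ln(1/v)$. ■

If $V^*\ge v+v\ln(1/v)$, the rule earns at least $v$, which matches Theorem 1. With $v=1/e$, its loss is at most $1/e$ on every instance. Letting $v$ approach $1/e$ in Theorem 1 gives the exact value.

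**Corollary 2** *Under Assumption 1, the infimum over efficient trajectory algorithms of the worst-case loss on projection-optimal instances is $1/e$.*

### 5.2 Branching Simulation

A *branching simulator* draws initial states from $\nu$, and also draws an independent successor of any state it has already produced. With this kind of access, Goldberg and Chen [5] approximate general stopping problems in time polynomial in the horizon at each fixed accuracy. When some weights are optimal, one can recover good weights with polynomial dependence on the accuracy as well.

**Theorem 2** *Suppose some $\tau_r$ is optimal from every state. Given a branching simulator and $\epsilon\in(0,1)$, one can compute weights $r$ satisfying $\nu(J^*-J^{\tau_r})\le\epsilon$ with probability at least $1-\epsilon$, in time polynomial in the size and $1/\epsilon$.*

The proof finds a state at which a poor policy is certainly wrong, and then learns a halfspace from such counterexamples, as in [11]. For a greedy stopping time $\tau$, define

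$$A=\begin{cases}H(Q^\tau-g)&\text{where }\tau\text{ stops},\\ g-Q^\tau&\text{where }\tau\text{ continues},\end{cases}\qquad T_c=\inf\{t\ge0\mid A(x_t)>c\}.$$

**Lemma 5** *For $c\ge0$, the loss $L=J^*-J^\tau$ satisfies $L(x)\le c+2E[\alpha^{T_c}\mid x_0=x]$.*

**Proof:** Consider a state with $A\le c$. If $J^*=g$ there, then $L$ equals $0$ or $A$, so $L\le c$. Otherwise,

$$L=\alpha PL+Q^\tau-J^\tau\le\alpha PL+(1-\alpha)c.$$

In both cases $(L-c)^+\le\alpha P(L-c)^+$. Iterate this inequality until time $T_c$ and use $L\le2$. ■

**Proof of Theorem 2:** Put $b=\epsilon/(16H)$ and $T=\lceil H\ln(1/b)\rceil$, so that $\alpha^T\le b$. We examine a candidate $\tau=\tau_r$ in rounds, starting with level $c=\epsilon/2$ and source distribution $\nu$.

In each round, draw $m$ trajectories $x_0,\ldots,x_T$ from the source. At each visited state, estimate $A$ within $b$ by branching truncated simulations of $\tau$. If some state $x$ has an estimate above $c-b$, record it, change the source to $P(x,\cdot)$, increase $c$ by $b$, and begin another round. Otherwise halt.

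Since $|A|\le2H$, there are $O(H/b)$ rounds. If $\Pr(T_c\le T)>b$ under the source, the probability that all $m$ trajectories miss $\{A>c\}$ is at most $e^{-mb}$. By Hoeffding's inequality and a union bound, polynomially many samples therefore ensure the following, except with any prescribed inverse-polynomial probability: all estimates are accurate, and $\Pr(T_c\le T)\le b$ in the last round. Lemma 5 then bounds the mean of $L$ under the last source by $c+4b$.

If the first round is the last, then $\nu L\le\epsilon$, and we accept $r$. Otherwise, the last recorded state $x$ satisfies

$$A(x)>c-3b>0,\qquad (PL)(x)\le c+4b.$$

If $\tau$ stops at $x$, then $Q^*(x)\ge Q^\tau(x)>g(x)$. If $\tau$ continues at $x$, then

$$g(x)-Q^*(x)=A(x)-\alpha(PL)(x)>c/H-7b>0.$$

In either case, the decision of $\tau$ at $x$ is strictly suboptimal.

Now consider the polyhedron of weights satisfying

$$\Phi r\le g\ \text{ wherever } g>Q^*,\qquad \Phi r\ge g+\vartheta\ \text{ wherever } g<Q^*.$$

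By hypothesis, it is nonempty for some $\vartheta>0$. Maximizing $\vartheta\le1$ is a linear program in $K+1$ variables whose coefficients, after scaling, are integers of magnitude at most $N^2$. By Cramer's rule, the polyhedron is nonempty for $\vartheta=1/((K+1)!\,N^{2K+2})$. Fix this value.

The ellipsoid method finds a point of a nonempty rational polyhedron, given a separation oracle, in time polynomial in the dimension and the encoding length of each defining inequality [7, Theorem 6.4.1]. Our examination either accepts $r$ or exhibits a defining inequality that $r$ violates. Use it as the oracle, and halt at the first acceptance. If the method returns a point of the polyhedron first, that point violates no inequality, so examining it leads to acceptance. A union bound over the polynomially many examinations completes the proof. ■

## 6 Conclusion

Guarantees such as (1.1) ask the basis functions to approximate continuation values, although decisions depend only on the sign of $Q^*-g$. Under the LWE assumption, efficient trajectory algorithms cannot make do with the sign alone. Even when the least-squares fit has the correct sign at every state, their worst-case loss is no better than that of a rule that uses no data. Branching simulation reduces this loss from $1/e$ to any inverse polynomial.

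Our instances are artificial. Their horizon is a high power of the number of basis functions, and their transitions depend on a cryptographic secret. Whether a comparable obstacle occurs for diffusions with smooth coefficients remains open, as does the smallest horizon needed for a loss close to $1/e$.
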